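# Exact Robust CUR Recovery of Incoherent Tensors From a Number of Slices Nearly Linear in the Rank

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Tensor robust CUR compresses a corrupted data cube by keeping a few random horizontal and lateral slices. We ask how many slices permit exact recovery. Consider an $n_1\times n_2\times n_3$ tensor with $N$ entries and tubal rank $r$ that satisfies the three incoherence conditions of tensor robust PCA with parameter $\mu$, and put $d=\mu r/n_3$. When a constant fraction of the entries is corrupted at random, the known analysis needs order $d^2n_3\log^2N$ slices. We give two decoders whose slice counts are linear in $d$. Both use known bounds, with ratio $\kappa$, on the nonzero singular values. The first needs $O(dn_3\log N\log(\kappa N))$ slices at any fixed corruption rate below $1/2$, provided the errors are independent across tubes. The second needs $O(\kappa^4\log^2(e\kappa)\,d\log^2N)$ slices for independent entrywise errors at a small constant rate. Since $\Omega(d)$ uniformly sampled slices are necessary, these bounds are optimal up to logarithmic factors for matrices and for well-conditioned tensors, respectively. The decoders solve polynomially many convex programs. The gain is in stored data, not in running time.

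**INDEX TERMS** Exact recovery, joint incoherence, slice sampling, tensor robust CUR, tensor robust PCA.

## I. INTRODUCTION

A hyperspectral cube is expensive to store, highly redundant, and often damaged by gross errors. A common model writes it as $X=L+E$, where $L$ has low tubal rank and $E$ is sparse. Tensor robust PCA (TRPCA) [2], which extends robust PCA [3], separates the two parts but reads the whole cube.

Salut and Anderson [1] introduced tensor robust CUR (TRCUR). It keeps uniformly sampled slices, applies TRPCA to the two resulting subtensors, and joins the outputs by a CUR formula. Their main theorem supports exact recovery by bounding the incoherence of the subtensors.

The obstacle in this approach is *joint* incoherence, which bounds the entries of the polar factor. Inequality (20) of [1], which addresses it, does not hold as stated. For the $r\times r$ identity matrix with every column kept, its left side is $1$ and its right side is $r^{-1/2}$. After the Cauchy–Schwarz correction, the recovery theorem of [2] asks for order $d^2n_3\log^2N$ slices, even with the condition number removed. This is quadratic in the rank, since $d\ge r$.

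We keep the sampling scheme and the incoherence assumptions of [1] and change the decoder, so that joint incoherence is used only for the full tensor. Our contributions are the following.

1. We prove exact recovery from $O(dn_3\log N\log(\kappa N))$ slices, for errors that are independent across tubes and have any fixed rate below $1/2$ (Theorem 1). For matrices, this replaces $\mu^2r^2$ rows and columns by $\mu r$, up to logarithms.
2. We replace the factor $n_3$ by $\kappa^4\log^2(e\kappa)$, for independent entrywise errors at a small constant rate (Theorem 2). This matters when the tubes are as long as the other two sides, where the earlier bound is vacuous.
3. We show that $\Omega(d)$ uniformly sampled slices are necessary (Proposition 1).

## II. RELATED WORK

Mackey et al. [4] gave the closest guarantee. They showed that uniform column sampling preserves standard incoherence with no dependence on the condition number. Their joint incoherence bound loses a factor $\mu r$, so robust recovery requires order $\mu^2r^2$ columns, up to logarithms. To our knowledge, this is the best published bound for general incoherent matrices at a constant corruption rate. Chen [5] showed that, under the planted clique conjecture, joint incoherence cannot simply be dropped from robust PCA.

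Rahmani and Atia [6] obtained a count linear in $r$ by learning the column space and then regressing on sampled rows. Their recovery theorem assumes a uniformly random column space and a corruption rate $O(1/r)$. Cai et al. [7] analyzed robust CUR for arbitrary sparse patterns, where the tolerated rate decreases with the coherence. Su et al. [8] studied tensor completion from sampled slices without outliers, and Cai et al. [9] recently proposed a robust version supported by experiments. Li [10] and Jiang and Ng [11] handle constant corruption rates from scattered entries, a sampling model that does not cover slices.

Several ideas below are borrowed. The first decoder uses the leave-one-out principle of Haussler et al. [12] and, like Zhan and Vaswani [13], penalizes only what lies outside estimated subspaces. The second follows the two-stage pattern of [6] and uses a control variate, as in [14], [15]. It also uses trimmed regression [17], semidefinite selection of weights [18], and a convex relaxation of projectors [19]. Multiplicative perturbations of polar factors were studied by R.-C. Li [16].

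## III. PRELIMINARIES

We write $N=n_1n_2n_3$. The letter $K$ denotes an absolute constant that may change between occurrences.

### A. T-PRODUCT AND NORMS

Tensors are real and have tubes of length $n_3$. We write $AB$ for the T-product [20], $A^\top$ for the transpose, $A^\dagger$ for the pseudo-inverse, $\mathcal I$ for the identity, and $\bar A^{(f)}$ for the Fourier frontal slices. The block circulant map $\mathrm{bcirc}$ turns these operations into matrix operations.

Singular values, spectral projectors, the order $\preceq$ and the spectral norm $\|A\|$ are those of $\mathrm{bcirc}(A)$. The trace and the nuclear norm $\|A\|_*$ are those of $\mathrm{bcirc}(A)$ divided by $n_3$. Then $\langle A,B\rangle=\mathrm{tr}(A^\top B)$ is the entrywise inner product.

The norms $\|\cdot\|_1,\|\cdot\|_F,\|\cdot\|_\infty$, the modulus $|A|$ and the product $\circ$ are entrywise. The tensor $A_S$ is $A$ set to zero outside $S$, and $A_{I,J}$ is a subtensor.

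The polar factor $\mathrm{sgn}(A)$ is obtained by replacing each nonzero singular value by $1$. For orthogonal projectors $P,Q$, put $P^\perp=\mathcal I-P$ and
$$\|H\|_{P,Q}=\|P^\perp HQ^\perp\|_*.$$
If $P=CC^\dagger$ and $Q=C^\dagger C$, then every $A$ satisfies
$$\|A\|_*-\langle \mathrm{sgn}(C),A\rangle\ \ge\ \|A-C\|_{P,Q}.\tag{1}$$
This follows by pairing $A$ with the contraction $\mathrm{sgn}(C)+\mathrm{sgn}(P^\perp AQ^\perp)$.

### B. INCOHERENCE CONDITIONS

For $M\succeq0$ of order $n$, define $\mathrm{coh}(M)=n\max_{j,f}\bar M^{(f)}_{jj}$. Let $e_j$ be the $j$-th lateral slice of $\mathcal I$. For a projector $M$, the number $\|Me_j\|_F^2$ is the average of $\bar M^{(f)}_{jj}$ over $f$. Hence
$$\mathrm{coh}(M)/n_3\le n\max_j\|Me_j\|_F^2\le \mathrm{coh}(M).\tag{2}$$

Fix $L\ne0$ and put $P=LL^\dagger$, $Q=L^\dagger L$ and $Z=\mathrm{sgn}(L)$. We assume
$$\mathrm{coh}(P)\le d,\qquad \mathrm{coh}(Q)\le d,\qquad \|Z\|_\infty\le\theta:=\sqrt{d/N}.\tag{3}$$
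When all Fourier slices have rank $r$, as the proofs in [1] require, these are conditions (14)–(16) of [1] with $d=\mu r/n_3$. We do not need equal ranks.

We also assume known bounds on the nonzero singular values of $L$. After scaling, these values lie in $[1,\kappa]$. The decoders are given $d$, $\kappa$ and the rate $\rho$ below.

### C. NOISE MODEL

Let $\Omega$ be the support of $E$. Each entry belongs to $\Omega$ with probability at most $\rho<1/2$, and we put $\nu=1-2\rho$. No bound on the size of the errors and no symmetry of their signs is assumed. We consider two cases, indexed by a group size $g$:

- $g=n_3$: the tubes of $E$ are independent.
- $g=1$: the entries of $E$ are independent.

All random choices of the algorithms are independent of $E$ and of each other.

### D. SLICE SAMPLING

For a uniform $m$-element subset $J$ of $\{1,\dots,n\}$, with $n\in\{n_1,n_2\}$, put
$$\Phi=\sqrt{n/m}\;\mathcal I_{:J:},\qquad \Theta=\Phi\Phi^\top-\mathcal I.$$
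For a set $I$ of horizontal indices we write $\Psi$ in place of $\Phi$. If $M$ is a projector, $M[J]$ is the projector onto the range of $\Phi^\top M$.

*Lemma 1:* Let $M$ be a fixed projector with $\mathrm{coh}(M)\le a$.

(a) If $0<\epsilon<1$ and $m\ge36a\epsilon^{-2}\log N$, then $\|M\Theta M\|\le\epsilon$ with probability at least $1-N^{-10}$.

(b) If $\|M\Theta M\|\le1/2$, then $M[J]\preceq2\Phi^\top M\Phi$.

(c) For fixed $A$, we have $\mathbb E\|A\Phi\|_F^2=\|A\|_F^2$ and $\mathbb E\|A\Theta M\|_F^2\le(a/m)\|A\|_F^2$.

*Proof:* The matrix Chernoff inequality for sampling without replacement [21] bounds the failure probability in each Fourier slice by $2ne^{-\epsilon^2m/(3a)}$. A union bound gives (a). In (b), the nonzero eigenvalues of $\Phi^\top M\Phi$ lie in $[1/2,3/2]$.

The first part of (c) follows from $\mathbb E\Theta=0$. For the second, $A\Theta M$ is a centered sample mean of the tensors $nAe_je_j^\top M$. Its mean square is at most $(n/m)\sum_j\|Ae_j\|_F^2\|e_j^\top M\|^2\le(a/m)\|A\|_F^2$. □

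### E. A UNIFORM DEVIATION BOUND

*Lemma 2:* Let $P_1,P_2$ be fixed projectors of orders $p\le n_1$ and $q\le n_2$, with all $\|P_ke_j\|_F^2\le\ell$, where $\ell>0$. Suppose $n:=\max(p,q)\ge\log N$. Let $\xi$ be a random $p\times q\times n_3$ tensor with values in $[-1,1]$ and independent entries ($g=1$) or tubes ($g=n_3$). There is an absolute constant $K_0$ such that, with probability at least $1-N^{-10}$, every $H$ satisfies
$$|\langle\xi-\mathbb E\xi,|H|\rangle|\le K_0\sqrt g\left(\sqrt{\ell\log N}\,\|H\|_1+\sqrt{nn_3}\,\|H\|_{P_1,P_2}\right).$$

*Proof:* We use Talagrand's comparison theorem in the form of [22, Thm. 4.1]. Suppose a process on a bounded Euclidean set $\mathcal B$ has increments of sub-Gaussian norm at most $\sigma\|x-y\|_2$. Then, with probability at least $1-e^{-u^2}$, its oscillation is at most
$$K\sigma\Big(\mathbb E\sup_{x\in\mathcal B}\langle G,x\rangle+u\,\mathrm{diam}\,\mathcal B\Big),$$
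where $G$ is standard Gaussian.

Let $\mathcal B$ be the unit ball of the norm in parentheses in the lemma. Hoeffding's inequality, applied to the independent groups, gives $\sigma\le K\sqrt g$.

The orthogonal projection $\mathcal PH=H-P_1^\perp HP_2^\perp$ maps each coordinate tensor to a tensor of squared norm at most $2\ell$. Thus $\mathbb E\|\mathcal PG\|_\infty\le K\sqrt{\ell\log N}$. The real and imaginary parts of each Fourier slice of $G$ are Gaussian matrices with independent entries of variance at most $n_3$. Thus $\mathbb E\|G\|\le K\sqrt{n_3(n+\log n_3)}\le K\sqrt{nn_3}$. Finally,
$$\langle G,H\rangle\le\|\mathcal PG\|_\infty\|H\|_1+\|G\|\,\|H\|_{P_1,P_2},$$
$$\|H\|_F\le\sqrt{2\ell}\,\|H\|_1+\sqrt{n_3}\,\|H\|_{P_1,P_2}.$$
So the Gaussian supremum has mean at most $K$, and $\mathrm{diam}\,\mathcal B\le K/\sqrt{\log N}$. Take $u=\sqrt{10\log N}$. □

We combine this lemma with the scalar bound
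$$|a-h|-|a|\ge\max\{-|h|,\ |h|-2|a|\}.\tag{4}$$
Suppose $K\nu^{-2}gd\log N\le m\le\min(n_1,n_2)$. Apply Lemma 1 to $Q$, and then Lemma 2 with $\xi=1-2\cdot\mathbf 1_\Omega$ and $\ell=2d/m$. With probability at least $1-2N^{-10}$, we have $\|Q\Theta Q\|\le1/2$ and, for all $H$,
$$\|E\Phi-H\|_1-\|E\Phi\|_1\ge\tfrac\nu2\|H\|_1-K_0\sqrt{gn_1n_3}\,\|H\|_{P,Q[J]}.\tag{5}$$
We call such a sample *regular*. For a regular sample, $L\Phi$ has projectors $P$ and $Q[J]$, and its nonzero singular values exceed $1/2$.

## IV. PROPOSED ALGORITHMS

Each decoder refines an estimate for
$$T=\lceil\log_2(\kappa N^{12})\rceil$$
rounds and then takes one exact step. It reads at most $(T+1)m$ slices of each kind. All indices can be drawn in advance, so the rest of $X$ can be discarded as in [1]. Throughout, we assume $(T+1)m\le\min(n_1,n_2)$, the range in which the bounds are of interest.

Every step is a convex program or a singular value decomposition of polynomial size. As usual in exact recovery theory, we regard these as solved exactly. Ties are broken by a fixed rule that depends only on the program.

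The last step is TRCUR with a linear term added to TRPCA.

**Algorithm 1** Final CUR step. *Input:* an estimate $L'$.

1. Draw $m$-element sets $I$ and $J$.
2. Let $\Sigma$ be the Frobenius projection of $2L'\Phi$ onto $\{A:\|A\|\le1\}$.
3. Minimize $\|A\|_*-\langle\Sigma,A\rangle+N^{-1}\|X\Phi-A\|_1$. Let $C$ be $\sqrt{m/n_2}$ times the minimizer.
4. Repeat steps 2–3 on the transposed data with $I$, and transpose back to obtain $R$.
5. Return $C\,(R_{:J:})^\dagger R$.

*Lemma 3:* Let $m\ge K\nu^{-2}gd\log N$. With probability at least $1-4N^{-10}$, Algorithm 1 returns $L$ for every $L'$ with $\|L'-L\|_F\le N^{-2}$.

*Proof:* Suppose both samples are regular. The projection of $2L\Phi$ is $\mathrm{sgn}(L\Phi)$, and projections are nonexpansive. Since $\sqrt N\ge m>4/\nu$, we get
$$\|\Sigma-\mathrm{sgn}(L\Phi)\|_\infty\le2N^{-3/2}<\nu/(2N).$$
Also $K_0\sqrt{gn_1n_3}\le N$. By (1) and (5), moving from $L\Phi$ to $L\Phi+H$ raises the objective by at least
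$$\big(\nu/(2N)-\|\Sigma-\mathrm{sgn}(L\Phi)\|_\infty\big)\|H\|_1.$$
Hence $C=L_{:J:}$, and likewise $R=L_{I::}$.

In a Fourier slice with compact SVD $WSV^*$, the sampled factors $W_I$ and $V_J$ have full column rank. So $(W_ISV_J^*)^\dagger=(V_J^*)^\dagger S^{-1}W_I^\dagger$, and the CUR product is $WSV^*$. □

### A. THE IMPUTATION DECODER

The first decoder fills the unread tubes with predictions and runs weighted TRPCA on the filled tensor, where joint incoherence is available. The dual solution supplies subspaces that improve the next predictions.

Set $\lambda=4\theta/\nu$, $b=512/\nu^2$ and $\tau=K_0n_3\sqrt m$. Let $S_t$ be the set of tube positions in the slices read before round $t$.

**Algorithm 2** Imputation decoder. Start with $S_0=\emptyset$ and $\tilde X_0=0$. For $t=0,\dots,T$:

1. Put $w=b$ on $S_t$ and $w=1$ elsewhere. Let $L_t$ minimize
$$\|A\|_*+\lambda\|w\circ(\tilde X_t-A)\|_1.$$
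If $t=T$, pass $L_T$ to Algorithm 1 and stop.
2. Take a dual solution $Y$, that is,
$$\|Y\|\le1,\quad |Y|\le\lambda w,\quad\langle Y,L_t\rangle=\|L_t\|_*,\quad\langle Y,\tilde X_t-L_t\rangle=\lambda\|w\circ(\tilde X_t-L_t)\|_1.$$
Let $\Pi_1,\Pi_2$ be its left and right singular projectors for singular values above $1/2$.
3. Draw $(m-1)$-element sets $I$ and $J$, and add their slices to $S_t$ to form $S_{t+1}$. Draw a mask $\Lambda$ that contains each tube position independently with probability $1/2$.
4. Let $X'$ equal $L_t$ on $S_t$ and $X$ elsewhere. For $m$-element sets $I',J'$ and a mask $\Lambda'$, define $\hat A(I',J',\Lambda')$ as the minimizer of
$$\tau\|A\|_{\Pi_1[I'],\Pi_2[J']}+\|(X'_{I',J'}-A)_{\Lambda'}\|_1.\tag{6}$$
5. Put $\tilde X_{t+1}=X$ on $S_{t+1}$. For $(i,j)\notin S_{t+1}$, use tube $(i,j)$ of
$$\hat A\big(I\cup\{i\},\,J\cup\{j\},\,\Lambda\setminus\{(i,j)\}\big).$$

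In step 5, the only unread tube of the block is $(i,j)$, and it is masked. The algorithm therefore uses only sampled slices.

### B. EXACT RECOVERY GUARANTEE OF THE IMPUTATION DECODER

**Theorem 1:** Let $L$ satisfy (3) and have its nonzero singular values in $[1,\kappa]$. Let $E$ have independent tubes and corruption rate at most $\rho<1/2$. For a sufficiently large absolute constant $K$, take
$$m=\lceil K\nu^{-8}\,dn_3\log N\rceil,$$
and suppose $(T+1)m\le\min(n_1,n_2)$. Then Algorithm 2 returns $L$ with probability at least $1-N^{-7}$. For fixed $\rho$, it reads $O(dn_3\log N\log(\kappa N))$ slices.

We track the prediction error
$$\delta_t=\|(\tilde X_t-L)_{S_t^c}\|_1.$$
Let $\mathcal F_t$ be generated by the random choices before round $t$ and by the tubes of $E$ on $S_t$. It determines $\tilde X_t$, $L_t$ and $Y$. Given $\mathcal F_t$, the remaining tubes of $E$ are independent and have their original laws.

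*Lemma 4:* There is an event $\mathcal A_t\in\mathcal F_t$ of probability at least $1-N^{-10}$ on which
$$\|w\circ(L_t-L)\|_1\le\frac8\nu\,\delta_t,\qquad\|\Pi_1^\perp L\Pi_2^\perp\|_*\le\frac{16\theta}\nu\,\delta_t.$$

*Proof:* Condition on $S_t$ alone. Put $\zeta=w\circ(1-2\cdot\mathbf 1_{\Omega\cap S_t})$, so that $\mathbb E\zeta\ge\nu w$. Apply Lemma 2 to $\zeta/b$ with projectors $P,Q$ and $\ell=d/m$. Our choice of $m$ gives
$$bK_0\sqrt{\frac{dn_3\log N}m}\le\frac\nu2,\qquad\lambda bK_0n_3\sqrt{\max(n_1,n_2)}\le\frac{4bK_0}\nu\sqrt{\frac{dn_3}m}\le1.$$
So, with the stated probability, every $H$ satisfies
$$\lambda\langle\zeta,|H|\rangle\ge2\theta\|w\circ H\|_1-\|H\|_{P,Q}.$$
This is the event $\mathcal A_t$.

Take $H=L_t-L$. The properties of $Y$ and (4) give
$$\langle Y,H\rangle\le\lambda\|w\circ(\tilde X_t-L)\|_1-\lambda\|w\circ(\tilde X_t-L_t)\|_1\le2\lambda\delta_t-\lambda\langle\zeta,|H|\rangle.$$
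Put $\Gamma=\|L\|_*-\langle Y,L\rangle\ge0$. By (1),
$$\langle Y-Z,H\rangle=\Gamma+\|L_t\|_*-\langle Z,L_t\rangle\ge\Gamma+\|H\|_{P,Q}.$$
Joint incoherence gives $|\langle Z,H\rangle|\le\theta\|w\circ H\|_1$. Combining these inequalities,
$$\Gamma+\theta\|w\circ H\|_1\le2\lambda\delta_t.$$
This proves the first claim.

For unit vectors $u,v$ in the block circulant representation,
$$u^\top Yv\le\|\Pi_1u\|\|\Pi_2v\|+\tfrac12\|\Pi_1^\perp u\|\|\Pi_2^\perp v\|\le1-\tfrac12\|\Pi_1^\perp u\|\|\Pi_2^\perp v\|.$$
Sum this over the singular pairs of $L$, weighted by the singular values. We obtain $\|\Pi_1^\perp L\Pi_2^\perp\|_*\le2\Gamma$, which gives the second claim. □

*Lemma 5:* There is an event $\mathcal B_t\in\mathcal F_{t+1}$ with $\mathbb P(\mathcal B_t\mid\mathcal F_t)\ge1-6N^{-9}$ such that
$$\mathbb E[\delta_{t+1}\mathbf 1_{\mathcal B_t}\mid\mathcal F_t]\le\frac{16}\nu\left(K_0n_3\sqrt{\frac{n_1n_2}m}\,\|\Pi_1^\perp L\Pi_2^\perp\|_*+\|(L_t-L)_{S_t}\|_1\right).$$

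*Proof:* Condition on $\mathcal F_t$. Write $F=\Pi_1^\perp L\Pi_2^\perp$ and $G=(L_t-L)_{S_t}$.

*Step 1: a uniformly random block.* Let $I',J'$ be independent uniform $m$-element sets. Since $\Pi_1\preceq4YY^\top$ and $\|Y\|_\infty\le b\lambda$,
$$\|\Pi_1e_i\|_F^2\le4b^2\lambda^2n_2n_3=d'/n_1,\qquad d':=64b^2d/\nu^2.$$
Similarly $\|\Pi_2e_j\|_F^2\le d'/n_2$. By (2), both projectors have coherence at most $d'n_3$. By Lemma 1(a) and (b), outside an event of probability $2N^{-10}$ the projectors $\Pi_1[I']$ and $\Pi_2[J']$ satisfy the hypothesis of Lemma 2 with $\ell=2d'/m$.

Let $\|\cdot\|_\perp$ be the seminorm in (6). The tensor $\xi=\mathbf 1_\Lambda\circ(1-2\cdot\mathbf 1_{\Omega\setminus S_t})$, restricted to the block, has independent tubes and entries of mean at least $\nu/2$. Call $(I',J',\Lambda)$ *good* if every $H$ satisfies
$$\langle\xi,|H|\rangle\ge\tfrac\nu4\|H\|_1-\tau\|H\|_\perp.$$
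By Lemma 2 and the choice of $m$, the triple is good with probability at least $1-3N^{-10}$.

For a good triple, put $H=\hat A-L_{I',J'}$. Optimality in (6), together with (4), gives
$$\tau\|\hat A\|_\perp+\langle\xi,|H|\rangle\le\tau\|L_{I',J'}\|_\perp+2\|G_{I',J'}\|_1.$$
The restriction of $L-F=\Pi_1L+\Pi_1^\perp L\Pi_2$ has seminorm zero. Thus $\|L_{I',J'}\|_\perp\le\|F_{I',J'}\|_*$, and the triangle inequality yields
$$\|\hat A-L_{I',J'}\|_1\le\frac8\nu\big(\tau\|F_{I',J'}\|_*+\|G_{I',J'}\|_1\big).\tag{7}$$

Factor $F=UV^\top$ with $\|U\|_F^2=\|V\|_F^2=\|F\|_*$. Then $\|F_{I',J'}\|_*\le\|U_{I'::}\|_F\|V_{J'::}\|_F$. Therefore
$$\mathbb E\|F_{I',J'}\|_*\le\frac m{\sqrt{n_1n_2}}\|F\|_*,\qquad\mathbb E\|G_{I',J'}\|_1=\frac{m^2}{n_1n_2}\|G\|_1.\tag{8}$$

*Step 2: passing to the unread tubes.* For fixed $E$ and any nonnegative functions $\phi_{ij}$,
$$\mathbb E\sum_{i\notin I,\,j\notin J}\phi_{ij}\big(I\cup\{i\},J\cup\{j\},\Lambda\setminus\{(i,j)\}\big)\le\frac{2n_1n_2}{m^2}\,\mathbb E\sum_{i\in I',\,j\in J'}\phi_{ij}(I',J',\Lambda).\tag{9}$$
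Indeed, pairs $(I,i)$ with $i\notin I$ correspond bijectively to pairs $(I',i)$ with $i\in I'$, and $\binom nm/\binom n{m-1}\le n/m$. The same holds for $J$. Moreover, $\Lambda\setminus\{(i,j)\}$ has the law of $\Lambda$ conditioned on an event of probability $1/2$.

Let $\mathcal B_t$ be the event that all triples used in step 5 are good. It depends on $E$ only through tubes in $S_{t+1}$. Use (9) with the indicator of a bad triple and average over $E$. This gives $\mathbb P(\mathcal B_t^c)\le6n_1n_2N^{-10}$.

Now let $\phi_{ij}$ be the $\ell_1$ error of $\hat A$ on tube $(i,j)$ for a good triple, and zero otherwise. Then (7)–(9) give the claimed bound. □

*Proof of Theorem 1:* We have $\theta n_3\sqrt{n_1n_2/m}=\sqrt{dn_3/m}$, and $w=b$ on $S_t$. On $\mathcal A_t$, Lemmas 4 and 5 therefore give
$$\mathbb E[\delta_{t+1}\mathbf 1_{\mathcal B_t}\mid\mathcal F_t]\le\left(\frac{256K_0}{\nu^2}\sqrt{\frac{dn_3}m}+\frac{128}{\nu^2b}\right)\delta_t\le\frac{\delta_t}2.$$
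Let $\mathcal G$ be the intersection of all the events $\mathcal A_t$ and $\mathcal B_t$. Since $\delta_0=\|L\|_1\le\kappa N$, induction gives $\mathbb E[\delta_T\mathbf 1_{\mathcal G}]\le N^{-11}$. By Markov's inequality, $\mathbb P(\mathcal G,\ \delta_T>N^{-3})\le N^{-8}$.

If $\mathcal G$ holds and $\delta_T\le N^{-3}$, Lemma 4 gives $\|L_T-L\|_F\le N^{-2}$, so Lemma 3 applies. Since $T+1\le\sqrt N$, the total failure probability is at most $7(T+1)N^{-9}+N^{-8}+4N^{-10}\le N^{-7}$. □

### C. THE CORRECTION DECODER

The factor $n_3$ in Theorem 1 comes from treating whole tubes as the random units. The second decoder avoids it by estimating how sampling changes the polar factor. Define
$$D(A)=\mathrm{sgn}(A\Phi)-\mathrm{sgn}(A)\Phi.$$
Subtracting $D(L)$ from $\mathrm{sgn}(L\Phi)$ leaves $Z\Phi$, whose entries are small. The decoder uses $D(L_t)$ in place of the unknown $D(L)$.

Let $\gamma\le1/4$ be a small absolute constant, fixed in the proof. From here on,
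$$\eta=\frac\gamma{\kappa^2},\qquad\epsilon=\frac\eta{\log(e\kappa)},\qquad\lambda=\frac1{2K_0\sqrt{n_1n_3}}.$$
Write $\sum'$ for a sum over singular values, divided by $n_3$. We use the convex penalty
$$f(A)=\textstyle\sum'\big(s_i(A)+(s_i(A)-\tfrac12)_+\big).$$

Let $\mathcal M$ be the convex set $\{M:0\preceq M\preceq\mathcal I,\ \mathrm{coh}(M)\le d\}$ of the appropriate order. For $M\in\mathcal M$, let $\mathrm{rnd}(M)$ be its spectral projector for eigenvalues at least $1/2$.

**Algorithm 3** Correction decoder. Start with $L_0=0$. For $t=0,\dots,T-1$, draw $m$-element sets $I,J$ and do the following.

1. Let $\hat C$ minimize
$$f(A)-2\langle D(L_t),A\rangle+\lambda\|X\Phi-A\|_1+\eta\|A-L_t\Phi\|_F^2.$$
Let $\hat P$ be its left singular projector for singular values above $1/4$.
2. Project $\hat P$ onto $\mathcal M$ in the Frobenius norm, and apply $\mathrm{rnd}$ to obtain $\Pi$.
3. Put $R=\Psi^\top(X-\Pi L_t)$. Minimize $\langle w,R\circ R\rangle+16\kappa^2\,\mathrm{tr}\,M$ over entrywise weights $0\le w\le1$ and tensors $M\succeq0$ of order $n_1$, subject to
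$$\langle1-w,(\Psi^\top V)\circ(\Psi^\top V)\rangle\le\gamma\|V\|_F^2+\langle V,MV\rangle\quad\text{for all }V=\Pi V.\tag{10}$$
Set $B=\Pi L_t+\Pi\Psi(w\circ R)$.
4. Let $M'$ maximize $\langle M',B^\top B\rangle$ over $\mathcal M$. Form $L_{t+1}$ from $B\,\mathrm{rnd}(M')$ by moving each singular value to a nearest point of $\{0\}\cup[1,\kappa]$.

Finally, pass $L_T$ to Algorithm 1.

In (10), $V$ has the size of $L$. The constraint is a linear matrix inequality in $(w,M)$.

### D. EXACT RECOVERY GUARANTEE OF THE CORRECTION DECODER

**Theorem 2:** There are absolute constants $\gamma,\rho_0,K>0$ with the following property. Let $L$ satisfy (3) and have its nonzero singular values in $[1,\kappa]$. Let $E$ have independent entries and corruption rate at most $\rho_0$. Take
$$m=\lceil K\kappa^4\log^2(e\kappa)\,d\log N\rceil,$$
and suppose $(T+1)m\le\min(n_1,n_2)$. Then Algorithm 3 returns $L$ with probability at least $1-N^{-7}$. It reads $O(\kappa^4\log^2(e\kappa)\,d\log^2N)$ slices.

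We take $\rho_0=\gamma/20$, so $\nu\ge1/2$. The constants in the next four lemmas do not depend on $\gamma$.

*Lemma 6:* Let $L'$ be fixed, with nonzero singular values in $[1,\kappa]$ and right projector $Q'$ satisfying $\mathrm{coh}(Q')\le2d$. Put $\Delta=Q\Theta Q$ and $\Delta'=Q'\Theta Q'$. Let $\mathcal H$ be the event $\|\Delta\|,\|\Delta'\|\le\epsilon$. If $d/m\le\epsilon^2$, then
$$\mathbb E\big[\mathbf 1_{\mathcal H}\|D(L)-D(L')\|_F^2\big]\le K\eta^2\|L-L'\|_F^2.$$

*Proof:* Work on $\mathcal H$. For $s>0$, put $U_s=(LL^\top+s^2\mathcal I)^{-1}L$ and $V_s=L^\top U_s$. Then
$$(L\Phi\Phi^\top L^\top+s^2\mathcal I)U_s=L(\mathcal I+\Delta V_s).$$
The formula $\mathrm{sgn}(A)=\frac2\pi\int_0^\infty(AA^\top+s^2\mathcal I)^{-1}A\,ds$ now gives $D(L)=F\Phi$, where
$$F=FQ=\frac2\pi\int_0^\infty U_s\big[(\mathcal I+\Delta V_s)^{-1}-\mathcal I\big]ds.$$
We have $\|U_s\|\le(1+s^2)^{-1/2}$ and $\|V_s\|\le\min(1,\kappa^2/s^2)$. The product of these bounds has integral at most $3/2+\log\kappa$. Hence $\|F\|\le K\eta$. The same statements hold for the primed quantities.

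Put $\delta=\|L-L'\|_F$. For symmetric $A,A'$, expansion in the two eigenbases shows that $\|\phi(A)-\phi(A')\|_F\le c\|A-A'\|_F$ whenever $c$ bounds the divided differences of $\phi$ on the spectra. Apply this to the symmetric dilations of $L$ and $L'$, whose nonzero eigenvalues have modulus at least $1$.

On such spectra, the functions $x/(x^2+s^2)$, $x^2/(x^2+s^2)$ and $\mathbf 1_{x\ne0}$ have divided differences bounded by $(1+s^2)^{-1}$, $(1+s^2)^{-1/2}$ and $1$. Therefore
$$\|U_s-U_s'\|_F\le\frac\delta{1+s^2},\qquad\|V_s-V_s'\|_F\le\frac{\sqrt2\,\delta}{\sqrt{1+s^2}},\qquad\|Q-Q'\|_F\le\sqrt2\,\delta.$$

By the resolvent identity, the integrands of $F$ and $F'$ differ in Frobenius norm by at most
$$2\epsilon\|U_s-U_s'\|_F+4\|U_s'\|\big(\|\Delta-\Delta'\|_F\|V_s\|+\epsilon\|V_s-V_s'\|_F\big).$$
Thus $\|F-F'\|_F\le K\epsilon\delta+K\log(e\kappa)\|\Delta-\Delta'\|_F$. Finally,
$$\Delta-\Delta'=(Q-Q')\Theta Q+Q'\Theta(Q-Q'),$$
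$$D(L)-D(L')=(F-F')Q\Phi+F'(Q-Q')\Phi.$$
Lemma 1(c) gives $\mathbb E\|\Delta-\Delta'\|_F^2\le K\epsilon^2\delta^2$ and $\mathbb E\|(Q-Q')\Phi\|_F^2\le2\delta^2$. Since $\|Q\Phi\|\le2$ on $\mathcal H$, the lemma follows. □

*Lemma 7:* If $J$ is regular and $m\ge Kd$, then
$$\|\hat P-P\|_F^2\le32\eta\|(L_t-L)\Phi\|_F^2+32\eta^{-1}\|D(L)-D(L_t)\|_F^2.$$

*Proof:* Put $C=L\Phi$, $H=\hat C-C$ and $k=\mathrm{tr}\,P$. Let $(s_i,u_i,v_i)$ be the singular triples of $\mathrm{bcirc}(\hat C)$, and put $c_i=u_i^\top\mathrm{sgn}(C)v_i$. Since $f(C)=2\|C\|_*-k/2$,
$$f(\hat C)-f(C)-2\langle\mathrm{sgn}(C),H\rangle=\beta_0+\beta_1,$$
where
$$\beta_0=\textstyle\sum's_i(1-c_i),\qquad\beta_1=\frac k2+\sum'\big[(s_i-\frac12)_+-s_ic_i\big].$$

We have $|c_i|\le\frac12(\|Pu_i\|^2+\|Q[J]v_i\|^2)$. It follows that
$$\textstyle\sum'|c_i|\le k,\qquad\sum'_{s_i>1/4}|c_i|\le\frac12(\mathrm{tr}\,\hat PP+k),\qquad1-c_i\ge\frac12\|P^\perp u_i\|^2.$$
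The last bound gives $\beta_0\ge\frac18(\mathrm{tr}\,\hat P-\mathrm{tr}\,\hat PP)$. Each summand of $\beta_1$ is at least $-|c_i|/2$, and at least $-|c_i|/4$ when $s_i\le1/4$. So $\beta_1\ge\frac18(k-\mathrm{tr}\,\hat PP)\ge0$. Adding,
$$\|\hat P-P\|_F^2\le8(\beta_0+\beta_1).\tag{11}$$

By (1) and (5), the $\ell_1$ term of the objective increases from $C$ to $\hat C$ by at least $\frac\lambda4\|H\|_1-\frac12\beta_0$. Also $\mathrm{sgn}(C)=Z\Phi+D(L)$, with $\|Z\Phi\|_\infty\le\sqrt{d/(mn_1n_3)}\le\lambda/8$.

Put $G=\eta(L_t-L)\Phi-D(L)+D(L_t)$. Comparing the objective values at $\hat C$ and $C$ gives
$$\tfrac12\beta_0+\beta_1\le2\langle G,H\rangle-\eta\|H\|_F^2\le\|G\|_F^2/\eta.$$
Combine this with (11). □

*Lemma 8:* Suppose $\|L_t\|\le\kappa$, $\|\Pi(\Psi\Psi^\top-\mathcal I)\Pi\|\le\sqrt\gamma$, and
$$\|(\Psi^\top V)_\Omega\|_F^2\le\tfrac\gamma2\|V\|_F^2\quad\text{for all }V=PV.\tag{12}$$
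Then
$$\|B-L\|_F^2\le K\big(\gamma\|L_t-L\|_F^2+\|\Pi^\perp L\|_F^2+\|\Psi^\top\Pi^\perp L\|_F^2+\kappa^2\|\Psi^\top P^\perp\Pi\|_F^2\big).$$

*Proof:* If $V=\Pi V$, then $V=PV+P^\perp\Pi V$. So (12) shows that
$$w^*=\mathbf 1_{\Omega^c},\qquad M^*=2\Pi P^\perp\Psi\Psi^\top P^\perp\Pi$$
is feasible in (10).

Put $h=\Pi(L-L_t)$, $x=\Psi^\top h$, $y=\Psi^\top\Pi^\perp L$, and
$$a=\gamma\|h\|_F^2+\|y\|_F^2+\kappa^2\,\mathrm{tr}\,M^*.$$
Since $\|h\|\le2\kappa$, constraint (10) for the two feasible pairs gives
$$\langle1-w,x\circ x\rangle\le\gamma\|h\|_F^2+4\kappa^2\,\mathrm{tr}\,M,\qquad\|x_\Omega\|_F^2\le4a.\tag{13}$$
Outside $\Omega$ we have $R=x+y$. Optimality of $(w,M)$ therefore yields
$$\textstyle\sum_\Omega wR^2+16\kappa^2\,\mathrm{tr}\,M\le\sum_{\Omega^c}(1-w)(x+y)^2+16\kappa^2\,\mathrm{tr}\,M^*\le16a+8\kappa^2\,\mathrm{tr}\,M,$$
where the sums and squares are entrywise. Hence $\sum_\Omega wR^2\le16a$ and $\kappa^2\,\mathrm{tr}\,M\le2a$.

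Outside $\Omega$, we have $x-w\circ R=(1-w)\circ x-w\circ y$. Together with (13), these bounds give $\|x-w\circ R\|_F^2\le Ka$. To finish, use $\|\Pi\Psi\|\le2$ and
$$L-B=\Pi^\perp L-\Pi(\Psi\Psi^\top-\mathcal I)\Pi h+\Pi\Psi(x-w\circ R).\qquad\square$$

*Lemma 9:* The projector $\Pi$ and the right projector of $L_{t+1}$ have coherence at most $2d$. Moreover,
$$\|\Pi-P\|_F\le2\|\hat P-P\|_F,\qquad\|L_{t+1}-L\|_F\le5\|B-L\|_F.$$

*Proof:* For $M\in\mathcal M$, we have $\mathrm{rnd}(M)\preceq2M$ and $\mathcal I-\mathrm{rnd}(M)\preceq2(\mathcal I-M)$. The first relation gives the coherence bounds.

Projection onto $\mathcal M$ does not increase the distance to $P\in\mathcal M$. Since $\mathrm{rnd}(M)$ is a nearest projector to $M$, rounding at most doubles that distance.

Put $B'=B\,\mathrm{rnd}(M')$. Since $Q\in\mathcal M$,
$$\|B-B'\|_F^2\le2\langle\mathcal I-M',B^\top B\rangle\le2\|BQ^\perp\|_F^2\le2\|B-L\|_F^2.$$
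By Mirsky's inequality, $L_{t+1}$ is a nearest tensor to $B'$ with singular values in $\{0\}\cup[1,\kappa]$. Thus $\|L_{t+1}-L\|_F\le2\|B'-L\|_F\le2(1+\sqrt2)\|B-L\|_F$. □

*Proof of Theorem 2:* Call round $t$ successful if $J$ is regular, the event $\mathcal H$ of Lemma 6 holds with $L'=L_t$, and the hypotheses of Lemma 8 hold.

The tensor $L_t$ is independent of $J$, and $\Pi$ is independent of $I$. By Lemmas 1 and 9 and by (5), the conditions other than (12) fail with probability at most $5N^{-10}$.

For (12), condition on a set $I$ with $\|P(\Psi\Psi^\top-\mathcal I)P\|\le1/2$, which excludes probability at most $N^{-10}$. Consider the subspace $\{\Psi^\top V:V=PV\}$, of dimension at most $N$. Restriction to $\Omega$, compressed to this subspace, is a sum of independent positive operators. Each has norm at most $2d/m$ by Lemma 1(b), and the mean of the sum has norm at most $\rho_0$. By the matrix Chernoff bound [23], the sum has norm above $\gamma/3$ with probability at most
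$$N(3e\rho_0/\gamma)^{\gamma m/(6d)}\le N^{-10}.$$
Otherwise (12) holds, because $\|\Psi^\top V\|_F^2\le\frac32\|V\|_F^2$. So a round fails with probability at most $7N^{-10}$.

Now condition on $E$ and on all earlier index sets. Average Lemma 8 over $I$, using Lemma 1(c) and the bounds
$$\|\Pi^\perp L\|_F\le\kappa\|\Pi-P\|_F,\qquad\|P^\perp\Pi\|_F\le\|\Pi-P\|_F.$$
Then average over $J$, using Lemmas 1(c), 6, 7 and 9. We obtain
$$\mathbb E\big[\mathbf 1_{\rm success}\|L_{t+1}-L\|_F^2\big]\le K_1(\gamma+\kappa^2\eta)\|L_t-L\|_F^2=2K_1\gamma\|L_t-L\|_F^2,$$
where $K_1$ is absolute and independent of $\gamma$. Fix $\gamma$ with $2K_1\gamma\le1/4$, and then choose the constant in $m$ large enough for all the conditions above.

Let $\mathcal G$ be the event that every round succeeds. Then $\mathbb E[\mathbf 1_{\mathcal G}\|L_T-L\|_F^2]\le4^{-T}\kappa^2N\le N^{-23}$. Markov's inequality and Lemma 3 bound the failure probability by $7TN^{-10}+N^{-19}+4N^{-10}\le N^{-7}$. Finally, $\kappa\le m\le N$, so $T=O(\log N)$. □

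## V. RESULTS

We report no experiments. This section compares the slice counts and shows that their dependence on $d$ is optimal.

### A. COMPARISON OF GUARANTEES

**TABLE 1.** Uniformly sampled slices for exact recovery under (3), with constants omitted.

| Method | Number of slices | Random corruption rate |
|---|---|---|
| TRCUR [1] with (20) corrected, using [2] | $\kappa^2d^2n_3\log^2N$ | small constant |
| The same, with the argument of [4] | $d^2n_3\log^2N$ | small constant |
| Theorem 1 | $dn_3\log N\log(\kappa N)$ | any fixed $\rho<1/2$ |
| Theorem 2 | $\kappa^4\log^2(e\kappa)\,d\log^2N$ | small constant |
| Lower bound | $d$ | zero |

Even if inequality (20) of [1] were valid, it would give order $\kappa^2(d^2n_3/r)\log^2N$ slices. Since $d\ge r$, the count in Theorem 1 is never of larger order than this.

### B. A LOWER BOUND

*Proposition 1:* Let $n_1$ be a power of two, and let $r\le d\le n_1/2$ be positive integers with $d\mid n_2$. Consider any method that reads at most $d/2$ uniformly sampled slices of each kind. There is a tensor of tubal rank $r$, satisfying (3) with $\kappa=1$, on which it fails with probability at least $1/4$, even when $E=0$.

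*Proof:* Group the horizontal indices into pairs. We build an $n_1\times r$ matrix $W$ with entries $\pm n_1^{-1/2}$. Its last $r-1$ columns are constant on each pair and follow distinct columns of a Hadamard matrix of order $n_1/2$. Its first column has signs $(\sigma_a,-\sigma_a)$ on pair $a$, where the $\sigma_a$ are independent random signs. The columns of $W$ are orthonormal.

Let the columns of $V$ be the normalized indicators of $r$ disjoint sets of size $n_2/d$. Let every frontal slice of $L$ be $WV^\top/n_3$. The only nonzero Fourier slice is $WV^\top$, so $L$ has the required properties.

With probability at least $1/2$, the lateral sample misses the first set. Some pair $a$ is also missed by the horizontal sample. The observations then do not depend on $\sigma_a$, so the method errs with conditional probability at least $1/2$. Some fixed choice of signs therefore has failure probability at least $1/4$. □

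## VI. CONCLUSION

Under the incoherence conditions of [1], and with known bounds on the singular values, a constant rate of independent errors can be corrected from a number of uniformly sampled slices that is linear in $d$. The count is optimal up to logarithmic factors in $N$ and $\kappa$ when either the tube length or the condition number is bounded.

We have not removed both factors at once, so the case of ill-conditioned tensors with long tubes remains open. Our decoders also work with full-size estimates and are more expensive than TRCUR. Reaching the same slice counts at its running time is a second open problem.
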